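\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\val}{\operatorname{val}}

\title{Anonymizing Set-Valued Data with Greedy Balls and Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of making a collection of sets $k$-anonymous by adding and deleting as few items as possible. Motwani and Nabar showed that this problem has an $O(1)$-approximation algorithm. Their proof calls on an algorithm for load-balanced facility location, which in turn rests on other facility location algorithms and on local search. We give a short, direct proof. Our algorithm consists of two greedy selections of disjoint balls, some minimum-cost flow computations, and one pass over a sorted list. Minimum-cost flow and its duality theorem are the only outside results used.
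\end{abstract}

\section{Introduction}

Suppose that a store wishes to publish its customers' baskets, or a search engine the keywords of its users. Removing the names is not enough, since a few known items can single out a person's record. Motwani and Nabar~\cite{mn} proposed editing the records until each one coincides with at least $k-1$ others. To keep the data useful, the number of items added or deleted should be small. Their main theorem is that this number can be approximated within a constant factor, independent of $k$.

Their proof is a brief reduction to facility location with a lower bound on the load of each facility. The difficulty lies in the algorithm for that problem, due to Svitkina~\cite{svitkina}, and it lies in one place. It is easy to form groups of size $3k/4$. To reach size $k$, one must decide which groups to dissolve so that their members can complete the others.

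We make this decision by a greedy rule. Call a ball \emph{starved} if completing all the groups in it costs more than merging some two of them. We select disjoint starved balls, smallest first, and perform one merge in each. The merged groups have records to spare and supply the rest. Our contributions are as follows.

\begin{itemize}
\item We give a deterministic $890$-approximation algorithm, with a complete proof, in Section~\ref{sec:alg}. It uses no facility location algorithm and no local search.
\item We analyze the greedy rule with the dual variables of a flow problem (Theorem~\ref{thm:hubs}). Adding dual solutions bounds the cost of the merges, and truncating a dual solution bounds the cost of supplying the other groups.
\item We show that, because the merges are disjoint, a single sorted pass then produces a $k$-anonymous dataset (Theorem~\ref{thm:finish}).
\end{itemize}

The gain is in simplicity: our constant is larger than the best one known. We begin by describing the earlier proofs and what we take from them.

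\section{Related Work}

The $k$-anonymity model for relational data is due to Sweeney~\cite{sweeney}. Aggarwal et al.~\cite{aggarwal} approached anonymity through clustering with a minimum cluster size, using objectives based on cluster radii. The objective of~\cite{mn} is instead the sum of the distances from records to their centers.

Load-balanced, or lower-bounded, facility location was introduced by Guha, Meyerson and Munagala~\cite{gmm} and by Karger and Minkoff~\cite{km}, whose algorithms meet the lower bound only up to a constant factor. Svitkina~\cite{svitkina} gave the first true approximation, with ratio $448$. She gathers the clients at the facilities of such an approximate solution and reduces the remaining problem to capacitated facility location. Li~\cite{li} extended this approach to non-uniform lower bounds, and Arutyunova and Schmidt~\cite{aru} derived results for lower-bounded $k$-median from these algorithms.

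The closest work, and the simplest earlier route to the theorem that we know, is that of Ahmadian and Swamy~\cite{as}. Their ratio is $82.6$, which becomes $165.2$ after the reduction in~\cite{mn}. They gather the clients using local search for uncapacitated facility location. They then pass to a relaxation in which a closed facility is a source of unlimited supply, and solve it by a second local search with add, delete and swap moves. Finally they repair the solution in three phases, one of which cuts a nearest-neighbor graph into subtrees.

Our outline comes from~\cite{svitkina,as}. From Svitkina we take the gathering step, the pricing of a group by the distance to its nearest neighbor, and the comparison with the optimum in Proposition~\ref{prop:opt}. From Ahmadian and Swamy we take the unlimited sources, and the idea of repairing an overdrawn source by closing some of the places it supplies. In contrast to their proof, ours needs neither of the local searches, and it has no trees to cut.

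The greedy selection in Proposition~\ref{prop:filter} is the standard filtering of~\cite{sta,cgts}. Giving each location the radius at which its ball pays for a facility, and selecting balls by radius, is the idea of Mettu and Plaxton~\cite{mp}. Their radius is defined by a sum over clients. Ours is defined by a flow problem, because a ball may contain spare records as well as shortages. Local subproblems also serve as lower bounds in recent work of Dai and Li~\cite{daili} on capacitated $k$-median. We have not seen the starved-ball rule or its analysis elsewhere.

\section{Definitions}

A dataset $D=(S_1,\ldots,S_n)$ is a list of records, each a subset of a finite universe of items. We are also given an integer $k$ with $1\le k\le n$; for $k>n$ the problem below has no solution.

\begin{definition}[$k$-Anonymization for Set-Valued Data~\cite{mn}]
A dataset is \emph{$k$-anonymous} if every set that occurs in it occurs at least $k$ times. The problem is to make $D$ $k$-anonymous with the fewest additions and deletions of items. We write $\OPT$ for this minimum.
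\end{definition}

We regard sets as points of a metric space, with $d(S,S')=|S\mathbin{\triangle}S'|$. Editing a record from $S$ to $S'$ \emph{moves} it at cost $d(S,S')$. The goal is to move the records so that every occupied point holds at least $k$ of them. Our algorithm may move a record several times. By the triangle inequality, the total cost of the moves bounds the number of edits needed.

\begin{example}
Let $k=4$, and let three records equal $\{e_1,e_2\}$. If the rest of the dataset is five copies of $\{e_1,e_3\}$, it is best to \emph{fill} the small group with one of these copies, at cost $2$. If there are only four copies, all seven records must become equal. It is then best to \emph{empty} the small group into the large one, at cost $6$.
\end{example}

\section{Approximation Algorithm}\label{sec:alg}

The algorithm gathers the records at a set of sites, chooses some sites as hubs, and then fills or empties every site that has too few records. The first two steps use the same selection rule. Given finitely many points $p$ (repetitions allowed) with radii $r(p)\ge0$, to \emph{filter} them is to scan them in nondecreasing order of radius, keeping $p$ unless an already kept point lies within distance $2r(p)$ of it.

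\begin{proposition}\label{prop:filter}
After filtering:
\begin{enumerate}
\item[(a)] for every $p$ there is a kept $q$ with $r(q)\le r(p)$ and $d(p,q)\le2r(p)$;
\item[(b)] if $q$ is kept, every point within distance $r(q)$ of $q$ is strictly closer to $q$ than to any other kept point. In particular, the closed balls of radius $r(q)$ around the kept points $q$ are disjoint.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), take $p$ itself or the point that caused its rejection. For (b), any two kept points satisfy $d(q,q')>2\max\{r(q),r(q')\}$, so $d(a,q)\le r(q)$ implies $d(a,q')>r(q)$.
\end{proof}

\subsubsection*{Gathering the Records at Sites}

For each record $p$, let $R(p)$ be the least radius within which there are at least $3k/4$ records, counting $p$ itself. Filter the records with these radii, and call the set $V$ of kept points the \emph{sites}. Move each record $p$ to a nearest site $s(p)$, and let $w(v)$ be the number of records now at $v$.

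\begin{proposition}\label{prop:gather}
Every site has $w(v)\ge3k/4$, and $\sum_p d(p,s(p))\le10\,\OPT$.
\end{proposition}

\begin{proof}
The first claim follows from Proposition~\ref{prop:filter}(b). By part (a), $d(p,s(p))\le2R(p)$, so it suffices to show that $\sum_pR(p)\le5\,\OPT$. Let $C$ be the group of records that an optimal solution moves to a point $o$, and let $a$ be their average distance to $o$. By Markov's inequality, at least $3|C|/4\ge3k/4$ of them lie within $4a$ of $o$. Hence $R(p)\le d(p,o)+4a$ for all $p\in C$. The sum of these bounds over $C$ is five times the cost of $C$.
\end{proof}

If there is only one site, we are done. Otherwise let $\ell(v)>0$ be the distance from $v$ to a nearest other site, and let $f(v)=w(v)\ell(v)$ be the cost of emptying $v$ into that site.

\subsubsection*{Plans and Potentials}

We next measure the cost of filling a set of sites when the remaining sites may give away any number of records.

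\begin{definition}[Plans]
A \emph{plan} for $A\subseteq V$ transfers an amount $x_{uv}\ge0$ from each site $u$ to each other site $v$, subject to
\[
w(v)+\sum_u x_{uv}-\sum_u x_{vu}\ \ge\ k\qquad\text{for all }v\in A.
\]
Its cost is $\sum_{u,v}d(u,v)x_{uv}$. Let $T(A)$ be the least cost of a plan, or $\infty$ if there is none.
\end{definition}

\begin{definition}[Potentials]
A \emph{potential} is a function $\varphi:V\to\mathbb{R}_{\ge0}$ that is $1$-Lipschitz, meaning that $|\varphi(u)-\varphi(v)|\le d(u,v)$ for all sites $u,v$. The \emph{value} of any function $\varphi$ on $V$ is
\[
\val(\varphi)=\sum_{v\in V}\bigl(k-w(v)\bigr)\varphi(v).
\]
\end{definition}

Finding a cheapest plan is a minimum-cost flow problem. We use two textbook facts about it~\cite{amo}. First, $T(A)$ can be computed in polynomial time, together with an integral optimal plan if $T(A)<\infty$. Second, linear programming duality, with one variable $\varphi(v)$ for the constraint at each $v\in A$, gives
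\begin{equation}\label{eq:dual}
T(A)=\sup\{\val(\varphi):\ \varphi\text{ is a potential that vanishes outside }A\}.
\end{equation}

The next proposition contains all that we need from an optimal solution. Throughout, $W=22\,\OPT$.

\begin{proposition}\label{prop:opt}
There is a set $Z\subseteq V$ such that
\begin{equation}\label{eq:opt}
\sum_{z\in Z}f(z)\le W,
\qquad\text{and}\qquad
\val(\varphi)\le W+k\sum_{z\in Z}\varphi(z)\quad\text{for every potential }\varphi.
\end{equation}
\end{proposition}

\begin{proof}
Let an optimal solution move record $p$ to $o(p)$. Let $s^*(p)$ be the site nearest to $o(p)$, with ties broken by a fixed order on $V$. Then
\[
d(s(p),s^*(p))\le2d(s(p),o(p))\le2d(s(p),p)+2d(p,o(p)),
\]
so $\sum_p d(s(p),s^*(p))\le W$ by Proposition~\ref{prop:gather}. Let $Z$ consist of the sites that are not $s^*(p)$ for any $p$. Each of the $w(z)$ records at a site $z\in Z$ contributes at least $\ell(z)$ to this sum, which gives the first inequality. Each site outside $Z$ equals $s^*(p)$ for at least $k$ records. Since $\varphi\ge0$,
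\[
\val(\varphi)-k\sum_{z\in Z}\varphi(z)
= k\sum_{v\notin Z}\varphi(v)-\sum_p\varphi(s(p))
\le\sum_p\bigl(\varphi(s^*(p))-\varphi(s(p))\bigr)\le W.\qedhere
\]
\end{proof}

\subsubsection*{Choosing the Hubs}

From now on a \emph{ball} is a set $B(c,r)=\{v\in V:d(c,v)\le r\}$ with $c\in V$ and $r\ge0$.

\begin{definition}[Starved Balls]
Let $g(B)$ be the least cost of emptying one site of $B$ into another:
\[
g(B)=\min\{w(u)\,d(u,h):\ u,h\in B,\ u\ne h\},
\]
with $g(B)=\infty$ if $|B|=1$. The ball $B$ is \emph{starved} if $T(B)>g(B)$. In particular, a starved ball has at least two sites.
\end{definition}

For each site $c$, let $r(c)$ be the least radius at which $B(c,r)$ is starved, or $\infty$ if there is none. Filter the sites of finite radius, and let $\mathcal B$ be the family of balls $B(c,r(c))$ around the kept sites. These balls are disjoint. In each $B\in\mathcal B$, fix a pair $(u_B,h_B)$ attaining $g(B)$. The sites $h_B$ are the \emph{hubs}, and $H$ is the set of hubs, which may be empty.

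The following theorem is the heart of the proof. It says that the hubs are cheap to create, and that the other sites are cheap to fill once the hubs are there.

\begin{theorem}\label{thm:hubs}
(a) $\sum_{B\in\mathcal B}g(B)\le\frac73W$. \quad (b) $T(V\setminus H)\le12W$.
\end{theorem}

\begin{proof}
(a) If $B\in\mathcal B$ contains some $z\in Z$ together with a nearest other site of $z$, then $g(B)\le f(z)$, and we charge $B$ to $z$. Let $\mathcal B'$ be the family of the remaining balls, and let $Z'$ be the set of sites of $Z$ that lie in them.

Each $B\in\mathcal B'$ is starved, so by~\eqref{eq:dual} some potential $\varphi_B$ vanishes outside $B$ and has value greater than $g(B)$. The balls are disjoint, so $\varphi=\sum_{B\in\mathcal B'}\varphi_B$ is the pointwise maximum of these potentials and is itself a potential. It vanishes on $Z\setminus Z'$. If $z\in Z'$ lies in $B$, then a nearest other site of $z$ lies outside $B$, so $\varphi(z)=\varphi_B(z)\le\ell(z)$. By~\eqref{eq:opt} and $k\le\frac43w(z)$,
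\[
\sum_{B\in\mathcal B'}g(B)\le\val(\varphi)\le W+\tfrac43\sum_{z\in Z'}f(z).
\]
The other balls are charged to distinct sites of $Z\setminus Z'$. The total is therefore at most $W+\frac43\sum_{z\in Z}f(z)\le\frac73W$.

\medskip
(b) For $z\in Z$, let $A_z=\{v\in V:d(z,v)<r(z)\}$. Since $r(z)>0$, this is a ball around $z$, and by the choice of $r(z)$ it is not starved. We claim that
\begin{equation}\label{eq:local}
T(A_z)\le f(z).
\end{equation}
If $A_z$ contains a second site, it contains a nearest other site of $z$, and so $T(A_z)\le g(A_z)\le f(z)$. Otherwise $A_z=\{z\}$, and $z$ can be filled from a nearest other site at cost at most $\frac k4\ell(z)\le f(z)$.

Now let $\varphi$ be any potential that vanishes on $H$. We must show that $\val(\varphi)\le12W$. If $r(z)$ is finite, Proposition~\ref{prop:filter}(a) gives a ball of $\mathcal B$ with radius at most $r(z)$ and center within $2r(z)$ of $z$. Its hub is within $3r(z)$ of $z$, so $\varphi(z)\le3r(z)$. Hence
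\begin{equation}\label{eq:outside}
\varphi(v)\le3r(z)+d(z,v)\le4d(z,v)\qquad\text{for all }v\notin A_z.
\end{equation}
If $r(z)=\infty$, then $A_z=V$ and~\eqref{eq:outside} is vacuous.

Write $Z=\{z_1,\ldots,z_t\}$, and truncate $\varphi$ at these sites one at a time:
\[
\varphi_0=\varphi,\qquad \varphi_i(v)=\min\{\varphi_{i-1}(v),\ 4d(z_i,v)\}.
\]
Every $\varphi_i$ is nonnegative and $4$-Lipschitz. The last one vanishes on $Z$, so $\val(\varphi_t)\le4W$ by~\eqref{eq:opt}. Each difference $\varphi_{i-1}-\varphi_i$ is nonnegative and $8$-Lipschitz. It vanishes outside $A_{z_i}$, by~\eqref{eq:outside} and $\varphi_{i-1}\le\varphi$. By~\eqref{eq:dual} and~\eqref{eq:local}, its value is at most $8f(z_i)$. Since $\val$ is linear,
\[
\val(\varphi)=\val(\varphi_t)+\sum_{i=1}^t\val(\varphi_{i-1}-\varphi_i)
\le4W+8\sum_{z\in Z}f(z)\le12W.\qedhere
\]
\end{proof}

\subsubsection*{Completing the Groups}

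By Theorem~\ref{thm:hubs}(b), there is a plan for $V\setminus H$. Take an integral optimal one. Decomposing it into paths and replacing each path by a direct transfer, we may assume that no site both sends and receives. By optimality, a site that receives anything is not a hub and ends with exactly $k$ records.

This plan may take more records from a hub than the hub has. Algorithm~\ref{alg:finish} replenishes a hub by emptying a site whenever it runs low.

\begin{algorithm}[ht]
\caption{Completing the groups}\label{alg:finish}
\begin{algorithmic}[1]
\STATE carry out all transfers of the plan that do not start at a hub
\STATE for every $B\in\mathcal B$, empty $u_B$ into $h_B$
\STATE call a nonempty site $v$ \emph{short} if it now holds $k-\delta(v)$ records with $\delta(v)>0$
\FOR{every short site $v$, in nonincreasing order of $d(v,H)$}
\STATE let $h$ be a hub nearest to $v$
\IF{$h$ holds at least $k+\delta(v)$ records}
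\STATE fill $v$ with $\delta(v)$ records from $h$
\ELSE
\STATE empty $v$ into $h$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{example}
Let $k=12$. Suppose that a hub with $18$ records serves four short sites with $9$ records each, at distances $5,4,3,2$. It fills the first two and is left with $12$ records. The third site is emptied into it, after which it fills the fourth. The emptying costs $27$, while the shortages of the first three sites, weighted by distance, add up to $36$.
\end{example}

\begin{theorem}\label{thm:finish}
Algorithm~\ref{alg:finish} leaves every site either empty or with at least $k$ records. Its moves cost at most $3\,T(V\setminus H)+\frac43\sum_{B\in\mathcal B}g(B)$.
\end{theorem}

\begin{proof}
After line~1, the number of records at each site $v$ lies between $w(v)$ and $k$. It is thus at least $3k/4$ and at most $\frac43w(v)$. The pairs $(u_B,h_B)$ are disjoint, so line~2 costs at most $\frac43\sum_Bg(B)$ and leaves at least $3k/2$ records at every hub. The loop never takes a hub below $k$, and it fills or empties every short site. This proves the first claim.

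The plan sends each short site $v$ its missing $\delta(v)$ records from hubs. In particular, a hub exists if a short site does. Moreover, with $L=\sum_{v\text{ short}}\delta(v)\,d(v,H)$, the cost of line~1 plus $L$ is at most $T(V\setminus H)$. The fillings in the loop cost at most $L$. It remains to show that the emptyings in the loop cost at most $2L$.

Fix a hub $h$, list the short sites that it handles in order, and cut the list into runs after each emptied site. At the start of every run, $h$ holds at least $3k/2$ records: for the first run by line~2, and for later runs because it held at least $k$ and has just gained at least $3k/4$. So if a run ends by emptying $v$, then the numbers $\delta(u)$ in the run, including $\delta(v)$, sum to more than $k/2$. Every site of the run is at least as far from $h$ as $v$ is. Emptying $v$ therefore costs at most
\[
k\,d(v,h)\le2\sum_{u\text{ in the run}}\delta(u)\,d(u,h).
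\]
Summing over all runs and hubs gives $2L$.
\end{proof}

Putting the three steps together, we obtain the main theorem of~\cite{mn}.

\begin{theorem}\label{thm:main}
The $k$-anonymization problem for set-valued data has a deterministic polynomial-time $O(1)$-approximation algorithm. Its ratio is at most $890$ for every $k$.
\end{theorem}

\begin{proof}
The output is $k$-anonymous by Theorem~\ref{thm:finish}. By Proposition~\ref{prop:gather} and Theorems~\ref{thm:hubs} and~\ref{thm:finish}, its cost is at most
\[
10\,\OPT+3\cdot12W+\tfrac43\cdot\tfrac73W\le10\,\OPT+40W=890\,\OPT.
\]
There are at most $|V|$ distinct balls around each site. The algorithm thus solves at most $|V|^2+1$ flow problems, where $|V|\le4n/(3k)$, and all its other steps are plainly polynomial.
\end{proof}

\section{Discussion}

\noindent\textbf{Scope:} The proof uses only that $d$ is a metric. It therefore applies unchanged if items have different positive editing costs. The algorithm needs only the distances between input records, and every output record is a copy of an input record, although the optimum may use arbitrary sets. Theorem~\ref{thm:main} also subsumes the $O(k\log k)$ bound of~\cite{mn}.

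\medskip
\noindent\textbf{Limitations:} The algorithms of~\cite{svitkina,as} also handle opening costs and a prescribed set of facilities. Anonymization needs neither, and our gathering step relies on their absence. We have not tried to optimize the constant, and we report no experiments.

\section{Summary and Future Work}

We have given a direct proof that $k$-anonymization of set-valued data can be approximated within a constant factor. The decision of which groups to merge is made by one greedy selection of starved balls, and it is justified by adding and truncating potentials. It would be interesting to know whether an equally short argument can match the ratio obtained from~\cite{as}. For large datasets, another question is whether the radii can be estimated without solving a flow problem for every ball.

\end{document}
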